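# Delayed rejection without a last stage: a Pólya dichotomy and a rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether delayed rejection, the local ingredient of the DRAM algorithm, eventually accepts a candidate if it is never interrupted. We study one transition, with the proposals frozen and the current state drawn from a target density on $\mathbb R^d$. For independent, identically distributed Gaussian random walk proposals and the standard acceptance probabilities, the answer does not depend on the target. Acceptance is certain if $d\le2$, although the expected number of stages is infinite, and it fails with positive probability if $d\ge3$. For a general symmetric increment density, an integral test decides whether acceptance is certain for all targets. Geometrically shrinking Gaussian proposals fail in every dimension, but succeed after a reordering of the acceptance formula. We then consider all rules, reversible or not, that select among $m$ independent Gaussian candidates with proportional covariances. Suppose that such a rule preserves every target, and depends on the target only through the density ratios at the candidates, continuously. Then its kernel is within mean total variation distance $10m^{3/2}(1+\gamma/4)^{-d/4}$ of a sampler with a single candidate, where $\gamma$ is the ratio of the smallest scale factor to the largest.

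**Keywords** Delayed rejection · DRAM · Hellinger affinity · Recurrence · Multiple proposals

## 1 Introduction and motivation

A Metropolis-Hastings chain stays where it is whenever its candidate is rejected. Delayed rejection (DR) replaces the wasted move by further attempts, with acceptance probabilities that keep each stage reversible (Tierney and Mira, 1999; Mira, 2001). In the DRAM algorithm of Haario et al. (2006), the $k$th candidate is drawn from $N(x,\gamma_kC)$, independently of the earlier ones. Here $x$ is the current state, $C$ is learned from the past of the chain, and the user chooses the scale factors $\gamma_k$.

Haario et al. point out that the attempts may be interrupted at any stage. We ask what happens if they are never interrupted. Is some candidate eventually accepted? The probability of this event is the ceiling on the acceptance rate of every truncated version of the method.

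One might expect acceptance to be certain, since the candidates come arbitrarily close to $x$. With equal scale factors this is true exactly when $d\le2$, as in Pólya's (1921) theorem on random walks. The reason is that rejected candidates reveal the current state. After $k$ of them, $x$ is known to within about $k^{-1/2}$. A reverse path through the same rejected points is plausible only if the new candidate falls this close to $x$, which has probability of order $k^{-d/2}$.

The connection with random walks is exact. Let the increments have a symmetric density $q$, bounded above and away from zero near the origin. We show that acceptance is certain for all targets if and only if the random walk with step density $|\widehat{\sqrt q}|^2$ is recurrent. We also show that geometric shrinkage of Gaussian proposals fails in every dimension, and we give two repairs.

It is then natural to ask whether a different acceptance rule could make better use of the same candidates. In high dimension we show that it cannot, unless the candidates are exponentially numerous or their scales very unequal. The result covers all rules that preserve every target, evaluate it only at the current state and the candidates, and are continuous in the density ratios. Each such rule is close to a sampler that draws one candidate.

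The closest earlier result is that of Bédard et al. (2014). For product targets and two stages with the standard acceptance probabilities, they show that an independent second candidate is discarded with probability tending to one as $d\to\infty$. Our bounds are non-asymptotic, and cover all targets, many stages and all the rules just described. Pozza and Zanella (2025) study reversible kernels with $m$ candidates. They bound the gain over one candidate by a factor $m$ in general, and by logarithmic factors for Gaussian proposals on well-conditioned log-concave targets. Their class permits auxiliary target evaluations and ours does not; in exchange, we remove both the factor and the assumption of reversibility.

Long DR sequences were implemented by Trias et al. (2009). When the proposal densities cancel, DR reduces to a search for a point above a random level (see Mira, 2001; Park and Atchadé, 2020). To our knowledge, termination has not been studied for the proposals of DRAM, where they do not cancel.

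Section 2 fixes the notation and Section 3 proves the integral test. Section 4 treats Gaussian proposals, and Section 5 general acceptance rules. Examples follow in Section 6.

## 2 Delayed rejection

A target is a Borel probability density $\pi:\mathbb R^d\to[0,\infty)$. From the state $x$, the candidates are $Y_k=x+\xi_k$, where the $\xi_k$ are independent with symmetric densities $q_k$. For a list $\mathbf y=(y_1,\dots,y_{k-1})$ of rejected points, put

$$\mu_x(\mathbf y)=\prod_{j<k}q_j(y_j-x),\qquad S(x;\mathbf y)=\prod_{j<k}\big[1-\alpha_j(x,y_1,\dots,y_j)\big],$$

and $W(x;\mathbf y)=\pi(x)\mu_x(\mathbf y)S(x;\mathbf y)$. The acceptance probabilities $\alpha_j$ are defined recursively.

**Definition 1.** Let

$$\alpha_k(x,\mathbf y,y_k)=1\wedge\frac{W(y_k;\mathbf y^*)}{W(x;\mathbf y)},\tag{1}$$

with value 1 if the denominator vanishes. In the *standard rule*, $\mathbf y^*=(y_{k-1},\dots,y_1)$. In the *ordered rule*, $\mathbf y^*=\mathbf y$.

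The standard rule is formula (3) of Haario et al. (2006), after the factor $q_k$ has been cancelled. The ordered rule agrees with it at the first two stages. It is an instance of the freedom to choose the reverse path (Green and Mira, 2001; Andrieu et al., 2020), and needs no additional target evaluations. Both rules satisfy

$$W(x;\mathbf y,y_k)=q_k(y_k-x)\big[W(x;\mathbf y)-W(y_k;\mathbf y^*)\big]_+ .\tag{2}$$

Let $\tau\le\infty$ be the stage at which a candidate is accepted. We write $\mathbb P_x$ when the current state is $x$, and $\mathbb P$ when it is $X\sim\pi$. Set $p_n(x)=\mathbb P_x(\tau>n)$, $p_n=\mathbb P(\tau>n)$ and $p_\infty=\lim p_n$. We say that DR *terminates* if $p_\infty=0$.

The stationary flow from $x$ to $y$ at stage $k$ has density $q_k(y-x)\int W(x;\mathbf y)\wedge W(y;\mathbf y^*)\,d\mathbf y$. This is symmetric in $(x,y)$, so each stage is reversible. It also gives

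$$\mathbb P(\tau=k)=\int q_k(h)f_k(h)\,dh,\qquad f_k(h)=\iint W(x;\mathbf y)\wedge W(x+h;\mathbf y^*)\,d\mathbf y\,dx.\tag{3}$$

We also need a pathwise description. With $\mathbf Y=(Y_1,\dots,Y_{k-1})$, let

$$L_k=\frac{\mu_{Y_k}(\mathbf Y^*)}{\mu_x(\mathbf Y)},\qquad Z_k=\pi(Y_k)\,S(Y_k;\mathbf Y^*)\,L_k .$$

By (2), stage $k$ subtracts $Z_k$ from $\pi(x)S$ and takes the positive part. Hence, if $\pi(x)>0$,

$$\mathbb P_x(\tau=\infty\mid Y_1,Y_2,\dots)=\Big(1-\frac1{\pi(x)}\sum_{k\ge1}Z_k\Big)_+ .\tag{4}$$

## 3 An integral test for termination

We compare forward and reverse paths through the Hellinger affinities

$$\rho_k(h)=\int\sqrt{\mu_0(\mathbf y)\mu_h(\mathbf y^*)}\,d\mathbf y,\qquad \rho_\pi(h)=\int\sqrt{\pi(x)\pi(x+h)}\,dx .$$

The function $\rho_\pi$ is continuous, is less than 1 except at the origin, and vanishes at infinity. Two densities with affinity at least $1-\varepsilon$ are within $\sqrt{8\varepsilon}$ in $L^1$.

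**Lemma 1.** *For either rule, $\mathbb P(\tau=k)\le\int q_k\rho_k\rho_\pi$. If $\sum_k\int q_k\rho_k<\infty$, then for every $\pi$ the probability of ever accepting, under the target $\lambda^d\pi(\lambda\,\cdot)$, tends to zero as $\lambda\to\infty$.*

**Proof:** Use $a\wedge b\le\sqrt{ab}$ and $S\le1$ in (3). The rescaled target has affinity $\rho_\pi(\lambda h)$, so the second claim follows by dominated convergence. □

**Lemma 2.** *Let $U_k(\varepsilon)=\{h:|h|\le\varepsilon,\ \rho_k(h)\ge1-\varepsilon\}$. For either rule, if*

$$\sum_k\int_{U_k(\varepsilon)}q_k(h)\,dh=\infty\quad\text{for every }\varepsilon\in(0,1),$$

*then DR terminates for every target.*

**Proof:** Let $S_n$ denote $S$ evaluated on the first $n$ entries of a list. Consider the probability densities

$$\nu(x,\mathbf y)=\pi(x)\mu_x(\mathbf y),\qquad \nu_h(x,\mathbf y)=\pi(x+h)\mu_{x+h}(\mathbf y^*).$$

For $n<k$, replacing $S$ by $S_n$ increases each argument of the minimum in (3) by a function with integral $p_n-p_{k-1}$. Therefore

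$$f_k(h)\ge\iint\big[\nu\,S_n(x;\mathbf y)\big]\wedge\big[\nu_h\,S_n(x+h;\mathbf y^*)\big]\,d\mathbf y\,dx-2(p_n-p_{k-1}).\tag{5}$$

Suppose that $p_\infty>0$, and fix $n$ with $p_n-p_\infty\le p_\infty^2/8$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly over $k>2n$ and $h\in U_k(\varepsilon)$. The affinity of $\nu$ and $\nu_h$ is $\rho_\pi(h)\rho_k(h)=1-o(1)$. Thus the integral in (5) equals

$$\mathbb E\big[S_n(X;\mathbf Y)\wedge S_n(X+h;\mathbf Y^*)\big]+o(1).\tag{6}$$

We use continuity of translations in the following form: if $V$ has a density and $\varphi$ is bounded and Borel, then $\mathbb E|\varphi(V+v)-\varphi(V)|\to0$ as $v\to0$. For the ordered rule, taking $V=(X,Y_1,\dots,Y_n)$ shows that (6) equals $p_n+o(1)$.

For the standard rule, bound the minimum from below by the product. The first factor uses the first $n$ entries of $\mathbf Y$ and the second uses the last $n$, so they are independent given $X$. Their conditional means are $p_n(X)$ and $p_n(X+h)+o(1)$, the latter because $\rho_k(h)\ge1-\varepsilon$. Hence (6) is at least

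$$\mathbb E[p_n(X)p_n(X+h)]+o(1)=\mathbb E[p_n(X)^2]+o(1)\ge p_n^2+o(1).$$

In both cases, for small $\varepsilon$ we have $f_k\ge p_\infty^2/2$ on $U_k(\varepsilon)$ for all $k>2n$. By (3), $\sum_k\mathbb P(\tau=k)=\infty$, which is impossible. □

**Theorem 3.** *Let every stage use the same symmetric density $q$, and put $\rho(h)=\int\sqrt{q(z)q(z-h)}\,dz$. With either rule, DR terminates for every target if and only if*

$$\int\frac{q(h)}{1-\rho(h)}\,dh=\infty.\tag{7}$$

*If $q$ is bounded above and away from zero near the origin, then (7) holds if and only if the random walk with step density $|\widehat{\sqrt q}|^2$ is recurrent. Here the hat denotes the unitary Fourier transform.*

**Proof:** We have $\rho_k=\rho^{k-1}$, so the integral in (7) equals $\sum_k\int q\rho_k$. If it is finite, Lemma 1 supplies targets for which DR does not terminate.

Suppose that it is infinite. Since $\rho^{k-1}\ge1-(k-1)(1-\rho)$, a point with $|h|\le\varepsilon$ belongs to at least $\varepsilon/(1-\rho(h))$ of the sets $U_k(\varepsilon)$. The series in Lemma 2 is therefore at least $\varepsilon\int_{|h|\le\varepsilon}q/(1-\rho)$. This is infinite, because $1-\rho$ is bounded away from zero on $|h|>\varepsilon$.

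By Plancherel's theorem, $\rho$ is the characteristic function of the probability density $|\widehat{\sqrt q}|^2$. Chung and Fuchs (1951) proved that a walk with characteristic function $\rho$ is recurrent if and only if

$$\sup_{0<s<1}\int_{|h|<1}\operatorname{Re}\frac{dh}{1-s\rho(h)}=\infty.$$

As $0\le\rho\le1$, this means $\int_{|h|<1}(1-\rho)^{-1}=\infty$. Under the stated condition on $q$, that is equivalent to (7). □

## 4 Gaussian proposals

We turn to the proposals $N(x,\gamma_kC)$, with $\gamma_1=1$ and $C$ positive definite. A linear change of variables lets us take $C=I_d$. The letters $c,c_1,c_2,\dots$ denote positive constants that may depend on $d$ and $\pi$.

The next two lemmas concern the standard rule with all $\gamma_k=1$. In this case

$$\rho(h)=e^{-|h|^2/8},\qquad L_k=\exp\Big(\xi_k\cdot\sum_{j<k}\xi_j-\frac{k-1}2|\xi_k|^2\Big).\tag{8}$$

**Lemma 4.** *Suppose that there are numbers $t_k\ge0$ with*

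$$\sum_{k\ge2}k^{-d/2}\big(t_k^d\,p_{k-1}+e^{-t_k^2/16}\big)<\infty.$$

*Then $\mathbb P_x(\tau=\infty)>0$ for $\pi$-almost every $x$.*

**Proof:** We first show that the series in (4) converges. Let $B_k$ be the ball of radius $t_k/\sqrt{k-1}$ about the origin. A change of measure gives $\mathbb E_x[Z_k\mid\xi_k=h]=\pi(x+h)p_{k-1}(x+h)$, and so

$$\int\mathbb E_x[Z_k;\ \xi_k\in B_k]\,dx\le c\,k^{-d/2}t_k^d\,p_{k-1}.$$

From $Z_k\le\pi(Y_k)L_k$ we also obtain

$$\int\sqrt{\pi(x)}\;\mathbb E_x\big[\sqrt{Z_k};\ \xi_k\notin B_k\big]\,dx\le\int_{B_k^c}q\,\rho^{k-1}\le c\,k^{-d/2}e^{-t_k^2/16}.$$

Both bounds are summable. Thus, for $\pi$-almost every $x$, we have $\sum Z_k<\infty$ almost surely. Fix such an $x$, with $\pi(x)>0$.

It remains to make the sum smaller than $\pi(x)$. Insert an even number $N$ of independent standard Gaussian increments $\zeta_1,\dots,\zeta_N$ in front of $\xi_1,\xi_2,\dots$. The new sequence has the same law as the old one. The reverse path from $Y_k$ still begins with $Y_{k-1},\dots,Y_1$, and the added stages can only decrease its factor $S$. If $|\sum\zeta_j|\le1$, then (8) shows that the new term belonging to $Y_k$ is at most

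$$Z_k\exp\big(|\xi_k|-N|\xi_k|^2/2\big).$$

The exponential is at most $e^{1/2}$, and tends to zero as $N\to\infty$. By dominated convergence we can fix $N$ so that, with positive probability, these bounds sum to less than $\pi(x)/3$. This event is independent of the $\zeta_j$.

The symmetric set $V=\{h:\pi(x+h)+\pi(x-h)\le\pi(x)/(6N)\}$ has infinite Lebesgue measure. Let $v$ be one of its density points. At $\zeta_j=(-1)^jv$, the increments sum to zero and the first $N$ likelihood ratios in (8) are at most 1. So, with positive probability, all $\zeta_j$ lie in $V$, their sum has norm at most 1, and these ratios are at most 2. The first $N$ terms then total at most $\pi(x)/3$, and (4) completes the proof. □

**Lemma 5.** *Let $d=2$, and suppose that $\bar\pi(x)=\sup_{|y-x|<1}\pi(y)$ is integrable. Then $p_n=O(\log\log n/\log n)$.*

**Proof:** We may assume that all $p_n$ are positive. Put

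$$\varepsilon^2=\frac1{4\log(2/p_n)}\le1,\qquad r=\frac{\varepsilon}{\sqrt n},\qquad g(x)=\big(p_n(x)-p_n/2\big)_+ .$$

Take $2n<k\le4n$ and $|h|\le r$. Split $\mathbf y$ into its first $n$ entries, its last $n$ entries, and a middle block of at most $2n$ entries. On each block, the log likelihood ratio between the centres $x$ and $x+h$ has law $N(-s^2/2,s^2)$ under the denominator measure, with $s^2\le2\varepsilon^2$. It is less than $-2$ with probability at most $e^{-1/(4\varepsilon^2)}=p_n/2$.

The minimum in (5) is at least the product of $\pi(x)\wedge\pi(x+h)$, the two factors $S_n$, and the minima of the two proposal densities on the three blocks. Integration over the blocks gives at least $e^{-2}g(x)$, $e^{-2}g(x+h)$ and $e^{-2}/2$, respectively. Hence

$$f_k(h)\ge c_1\int\big(\pi(x)\wedge\pi(x+h)\big)g(x)g(x+h)\,dx-2(p_n-p_{4n}).$$

Tile the plane by squares $\Delta$ of side $r/2$, and discard those on which $\pi$ vanishes. Within a square, $\pi(x)\wedge\pi(y)\ge\pi(x)\pi(y)/\sup_\Delta\pi$. By the Cauchy-Schwarz inequality,

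$$\iint_{|x-y|\le r}\big(\pi(x)\wedge\pi(y)\big)g(x)g(y)\,dx\,dy\ge\sum_\Delta\frac{(\int_\Delta\pi g)^2}{\sup_\Delta\pi}\ge\frac{(\int\pi g)^2}{\sum_\Delta\sup_\Delta\pi}\ge\frac{r^2p_n^2}{16\int\bar\pi}.$$

The density $q$ is bounded below on the unit disc. Summing (3) over $2n<k\le4n$ therefore yields

$$p_n-p_{4n}\ge\varepsilon^2\big(c_2p_n^2-c_3(p_n-p_{4n})\big).$$

It follows that $1/p_{4n}-1/p_n\ge c_4/\log(2/p_n)$. By monotonicity, $1/p_{4^j}\ge c_4\,j/\log(2/p_{4^j})$, and so $p_{4^j}=O(\log j/j)$. □

**Theorem 6.** *Let all stages use the proposal $N(x,C)$ and the standard rule, and let $\pi$ be any target.*

(i) *If $d=1$, DR terminates, and $\mathbb E\,\tau^s=\infty$ for every $s>1/2$.*

(ii) *If $d=2$, DR terminates, and $\mathbb E(\log\tau)^s=\infty$ for every $s>1$. If $\bar\pi$ is integrable, then $\mathbb E(\log\tau)^s<\infty$ for $0<s<1$.*

(iii) *If $d\ge3$, then $\mathbb P_x(\tau=\infty)>0$ for $\pi$-almost every $x$, and*

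$$\mathbb P(2\le\tau<\infty)\le\sum_{k\ge1}(1+k/4)^{-d/2}.$$

**Proof:** By (8), condition (7) holds when $d\le2$, which gives termination. For $d\ge3$, apply Lemma 4 with $t_k=0$. The bound in (iii) follows from Lemma 1, since $\int q\rho^k=(1+k/4)^{-d/2}$.

Let $d=1$ and suppose that $\mathbb E\,\tau^s<\infty$ for some $s>1/2$. Then $p_k=O(k^{-s})$, and Lemma 4 with $t_k^2=16\log k$ contradicts termination. For $d=2$ and $s>1$, argue in the same way with $p_k=O((\log k)^{-s})$ and $t_k^2=32\log\log(k+1)$. The finite moments in (ii) come from Lemma 5. □

*Remark.* The return time of simple random walk has tails of order $n^{-1/2}$ on $\mathbb Z$ and $1/\log n$ on $\mathbb Z^2$ (for the latter, see Dvoretzky and Erdős, 1951). Thus the moment threshold in (ii) is that of the planar walk. The condition on $\bar\pi$ holds for the bounded targets with bounded support considered by Haario et al. (2006).

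We now allow the scale to vary. Write $\Gamma_k=\sum_{j\le k}1/\gamma_j$.

**Theorem 7.** *Let stage $k$ use the proposal $N(x,\gamma_kC)$, in any dimension $d$.*

(i) *With the standard rule and $\gamma_k=\gamma^{k-1}$, $0<\gamma<1$, we have $\mathbb P_x(\tau=\infty)>0$ for every target and every $x$ with $\pi(x)>0$.*

(ii) *With the ordered rule, DR terminates for every target if and only if*

$$\sum_k(\gamma_k\Gamma_k)^{-d/2}=\infty.$$

*In particular, it terminates for the scale factors in* (i).

(iii) *Let $0<\gamma<1/2$, and let $\gamma_k=\gamma^i$ when $2^i$ is the largest power of two dividing $k$. Then DR with the standard rule terminates for every target.*

**Proof:** (i) The normalizing constants in $L_k$ cancel, leaving

$$2\log L_k=\sum_{j<k}\frac{|\xi_j|^2}{\gamma_j}-\sum_{j<k}\frac{|\xi_j-\xi_k|^2}{\gamma_{k-j}}.$$

Note that $\mathbb E_x\pi(Y_k)\le\sup q_k\le\gamma^{-kd/2}$. By the Borel-Cantelli lemma there is an almost surely finite $K$, depending only on $\xi_2,\xi_3,\dots$, such that

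$$|\xi_k|\le K,\qquad|\xi_k|^2\le Kk\gamma_k,\qquad\pi(Y_k)\le K^k\qquad(k\ge2).$$

Condition on these increments. Once $|\xi_1|$ is large, $|\xi_1|^2\le\gamma^{-1/2}(|\xi_1|-K)^2$. Keeping only $j=1$ in the second sum then gives

$$2\log L_k\le Kk^2-(1-\sqrt\gamma)\,\gamma^{2-k}(|\xi_1|-K)^2\qquad(k\ge3).$$

Also $L_2\le e^{\xi_1\cdot\xi_2}$. Hence $\sum_{k\ge2}Z_k\to0$ as $\xi_1\to\infty$ within the cone $\xi_1\cdot\xi_2\le-|\xi_1||\xi_2|/2$. The cone has infinite measure, while $Z_1=\pi(x+\xi_1)$ exceeds $\pi(x)/2$ only on a set of finite measure. So $\sum Z_k<\pi(x)$ with positive probability, and (4) applies.

(ii) Here $\rho_k(h)=\exp(-\Gamma_{k-1}|h|^2/8)$, so

$$\int q_k\rho_k=(1+\gamma_k\Gamma_{k-1}/4)^{-d/2}\le2^d(\gamma_k\Gamma_k)^{-d/2}.$$

Lemma 1 gives necessity. Conversely, $U_k(\varepsilon)$ contains the ball of radius $\varepsilon/\sqrt{\Gamma_k}$. Since $\gamma_k\Gamma_k\ge1$, this ball has $q_k$-probability at least $c\,\varepsilon^d(\gamma_k\Gamma_k)^{-d/2}$, and Lemma 2 gives sufficiency. For geometric factors, $\gamma_k\Gamma_k\le1/(1-\gamma)$.

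(iii) If $k=2^i$, then $\gamma_{k-j}=\gamma_j$ for all $j<k$, so $\rho_k$ is the same as in (ii). For these $k$, the numbers $\gamma_k\Gamma_k=1+\frac12\sum_{l=1}^i(2\gamma)^l$ are bounded. These stages alone make the series in Lemma 2 diverge. □

## 5 Other acceptance rules

We now give up formula (1). Fix $m\ge2$, and let the increments $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$ have a joint density that depends on neither $x$ nor $\pi$. They need not be independent or symmetric. Denote the marginal densities by $q_k$ and the pair marginals by $q_{jk}$.

**Definition 2.** A *rule* is a family of Borel functions $a_k(x,\boldsymbol\xi,\mathbf r)\ge0$, $k=1,\dots,m$, continuous in $\mathbf r\in[0,\infty)^m$, with sum at most 1. From a state with $\pi(x)>0$, its kernel $P_\pi$ computes $r_j=\pi(x+\xi_j)/\pi(x)$. It moves to $x+\xi_k$ with probability $a_k$, and otherwise stays at $x$. The rule is *exact* if $\pi P_\pi=\pi$ for every target.

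By (2), both rules of Definition 1, stopped after $m$ stages, are of this form. The definition also allows a rule to inspect all candidates before choosing, as in multiple-try schemes without reference points (Martino and Read, 2013). Reversibility is not required. Since only ratios enter, targets need not be normalized.

Let $F_\pi(x,y)$ be the density of $\pi(dx)P_\pi(x,dy)$ off the diagonal. With $e_k$ the $k$th unit vector, define

$$b(x,y,r)=\sum_kq_k(y-x)\,\mathbb E\big[a_k(x,\boldsymbol\xi,re_k)\mid\xi_k=y-x\big]$$

and $F^0_\pi(x,y)=\pi(x)\,b(x,y,\pi(y)/\pi(x))$. Both flows are zero when $\pi(x)=0$. Thus $F_\pi^0$ is the flow that would result if every candidate other than $y$ were reported to have density zero.

Put $w=\sum_{j\ne k}q_{jk}$, and consider the three ways in which a triple $(x,y,z)$ can consist of a current state and two candidates:

$$G_1=\pi(x)w(y-x,z-x),\quad G_2=\pi(y)w(x-y,z-y),\quad G_3=\pi(z)w(x-z,y-z).$$

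The following lemma is proved by cutting and pasting targets, in the spirit of the hybrid arguments of complexity theory.

**Lemma 8.** *For an exact rule, any integrable $\pi\ge0$ and almost every $(x,y)$,*

$$F^0_\pi(x,y)=F^0_\pi(y,x),\qquad|F_\pi(x,y)-F^0_\pi(x,y)|\le\int G_1\wedge(2G_2+G_3)\,dz.\tag{9}$$

**Proof:** Let $A,B,H$ be disjoint Borel sets. Write $F[A,B]$ for the integral of a flow over $A\times B$, and $G_i[N]$ for the integral of $G_i$ over $A\times B\times N$. Let $F'$ and $F''$ be the flows of the targets $\pi1_{A\cup B\cup H}$ and $\pi1_{B\cup H}$.

Under an invariant kernel no mass enters a set where the target vanishes, and the flows into and out of $B$ are equal. Therefore

$$F'[A,B]+F'[H,B]=F'[B,A]+F'[B,H],\qquad F''[H,B]=F''[B,H].\tag{10}$$

Two targets that agree at the current state and at all candidates give the rule the same input. A union bound over the chosen candidate, and another candidate at which the inputs differ, gives

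$$\begin{aligned}|F_\pi[A,B]-F'[A,B]|&\le G_1[H^c],\\ |F'[H,B]-F''[H,B]|&\le G_3[H],\\ |F'[B,H]-F''[B,H]|&\le G_2[H],\\ |F'[B,A]-F^0_\pi[B,A]|&\le G_2[A\cup B\cup H].\end{aligned}$$

In the first line the other candidate lies outside $A\cup B\cup H$. In the next two it lies in $A$, and in the last it lies in $A\cup B\cup H$. Combining these estimates with (10), we find

$$|F_\pi[A,B]-F^0_\pi[B,A]|\le G_1[H^c]+2G_2[A\cup B\cup H]+G_3[H].\tag{11}$$

For $H=\emptyset$, use (10), the fourth estimate and its counterpart with $A$ and $B$ exchanged. This gives

$$|F^0_\pi[A,B]-F^0_\pi[B,A]|\le G_1[A\cup B]+G_2[A\cup B].\tag{12}$$

The maps $(x,y)\mapsto G_i(x,y,\cdot)$ are Bochner integrable with values in $L^1(\mathbb R^d)$. So almost every $(x,y)$ has $x\ne y$ and is a Lebesgue point of these maps, of $F_\pi$, and of $F^0_\pi$ and its transpose. Fix such a pair. Let $A$ and $B$ be balls of radius $t$ about $x$ and $y$, and take

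$$H=\{z:(2G_2+G_3)(x,y,z)<G_1(x,y,z)\}\setminus(A\cup B).$$

Divide (11) and (12) by $|A||B|$ and let $t\to0$. The terms $G_i[A\cup B]/(|A||B|)$ tend to zero. Hence (12) gives the symmetry in (9), and then (11) gives the inequality. □

The error in (9) is small if the current state can be recognized within a triple. Call a vertex of a triangle its *apex* if the opposite side is strictly the longest. A triangle has at most one apex.

**Theorem 9.** *Suppose that $0<\delta\le1$ and*

$$\sum_{j\ne k}\mathbb P\big(0\text{ is not the apex of }(0,\xi_j,\xi_k)\big)\le\delta.$$

*For every exact rule there is a sampler with the following properties. It draws at most one candidate, from a sub-probability density $\tilde q(x,y)\le\sum_kq_k(y-x)$ that does not depend on the target. It accepts with a probability depending only on $x$, $y$ and $\pi(y)/\pi(x)$. For every target its kernel $\tilde P_\pi$ is reversible, and*

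$$\int\pi(x)\sup_A|P_\pi(x,A)-\tilde P_\pi(x,A)|\,dx\le10\sqrt{m\delta}.\tag{13}$$

*If moreover $q_1$ is symmetric and $a_1=1\wedge r_1$, then for every target the stationary probability of accepting any of the candidates $2,\dots,m$ is at most $14\sqrt{m\delta}$.*

**Proof:** Let $\tilde w(h,h')$ equal $w(h,h')$ when 0 is not the apex of $(0,h,h')$, and zero otherwise. Put $u(h)=\int\tilde w(h,h')\,dh'$, so that $\int u\le\delta$. In (9), use $G_1$ when $x$ is not the apex of $(x,y,z)$. Otherwise neither $y$ nor $z$ is the apex, and we use $2G_2+G_3$. This gives

$$|F_\pi-F^0_\pi|(x,y)\le\pi(x)u(y-x)+2\pi(y)u(x-y)+\int\pi(z)\tilde w(x-z,y-z)\,dz.\tag{14}$$

In particular, $\iint|F_\pi-F^0_\pi|\le4\delta$ for every normalized target.

Set $R=\sqrt{m/\delta}>1$ and $\bar b(x,y)=\sup_{1/R\le r\le R}b(x,y,r)$. We claim that

$$\int\bar b(x,y)\,dy\le1+4R\delta\quad\text{for almost every }x.\tag{15}$$

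Let $g$ take rational values in $[1/R,R]$ on finitely many dyadic cubes, and vanish elsewhere. Let $A$ be a ball with rational centre and radius. Apply (14) to the unnormalized target $1_A+g1_{A^c}$, which is bounded by $R$. The total flow out of a point of $A$ is at most 1, so for almost every $x\in A$,

$$\int_{A^c}b(x,y,g(y))\,dy\le1+4R\delta.$$

There are countably many pairs $(A,g)$. Outside one null set of $x$ we may therefore shrink $A$ to $x$, and obtain the bound on all of $\mathbb R^d$ for every such $g$. Since $b\le\sum_kq_k(y-x)$, approximation extends it to all Borel $g$ with finitely many rational values in $[1/R,R]$. For fixed $x$, choose $g(y)$ to maximize $b(x,y,\cdot)$ over a finite set of such rationals, and let the set increase. Continuity in $r$ and monotone convergence prove (15).

Define $\tilde q=\bar b/(1+4R\delta)$, with $\tilde q=0$ for the exceptional $x$. Accept a candidate $y$ having density ratio $r$ with probability

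$$1_{\{1/R\le r\le R\}}\;b(x,y,r)/\bar b(x,y).$$

The resulting flow is $\tilde F=F^R/(1+4R\delta)$, where $F^R=F^0_\pi1_{\{1/R\le r\le R\}}$. It is symmetric by Lemma 8, so $\tilde P_\pi$ is reversible.

On $\{\pi(y)>R\pi(x)\}$ we have $F^0_\pi\le R^{-1}\pi(y)\sum_kq_k(y-x)$. By symmetry, it follows that $\iint(F^0_\pi-F^R)\le2m/R$. Also $\iint(F^R-\tilde F)=4R\delta\iint\tilde F\le4R\delta$. The left side of (13) is thus at most

$$\iint|F_\pi-\tilde F|\le4\delta+2m/R+4R\delta\le10\sqrt{m\delta}.$$

Finally, let $a_1=1\wedge r_1$. Then $D(x,y)=\bar b(x,y)-q_1(y-x)$ is nonnegative, and $\int D(x,y)\,dy\le4R\delta$ by (15). The flow $F^R$ is symmetric and at most $\pi(x)\bar b(x,y)$, so

$$F^R(x,y)\le\big(\pi(x)\wedge\pi(y)\big)q_1(y-x)+\pi(x)D(x,y)+\pi(y)D(y,x).$$

The first term is exactly the flow through the first candidate. The other candidates together therefore carry at most $4\delta+2m/R+8R\delta\le14\sqrt{m\delta}$. □

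**Corollary 10.** *Let the candidates be independent with laws $N(x,\gamma_kC)$, $k\le m$, and let $\gamma=\min\gamma_k/\max\gamma_k$. Then the conclusions of Theorem 9 hold with $\sqrt{m\delta}$ replaced by $m^{3/2}(1+\gamma/4)^{-d/4}$.*

**Proof:** Take $C=I_d$. The inequality $|\xi_j-\xi_k|\le|\xi_j|$ means $\xi_j\cdot\xi_k\ge|\xi_k|^2/2$. Its probability is at most

$$\tfrac12\,\mathbb E\exp\big(-|\xi_k|^2/(8\gamma_j)\big)\le\tfrac12(1+\gamma/4)^{-d/2}.$$

The same holds with $j$ and $k$ exchanged, so we may take $\delta=m^2(1+\gamma/4)^{-d/2}$. If this exceeds 1, the conclusions are trivial. □

*Remark.* By (13), the two stationary chains can be coupled to agree for $n$ steps with probability at least $1-10n\sqrt{m\delta}$. The kernel $\tilde P_\pi$ is in turn dominated, in Peskun's order, by Metropolis-Hastings with proposal $\tilde q$ (Tierney, 1998). The theorem does not cover samplers that carry auxiliary variables between transitions. Nor does it restrict those that evaluate the target at additional points, such as the reference points of Liu et al. (2000) or the ghost points of Green and Mira (2001) and Modi et al. (2024).

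## 6 Examples

The first example varies the shape of the proposal, the second its scale, and the third the dependence between the candidates.

### 6.1 Example 1

Let the symmetric density $q$ be bounded above and away from zero near the origin. As $\rho$ is the characteristic function of a density, $1-\rho(h)\ge c|h|^2$ for small $h$. So (7) always fails for $d\ge3$. If $q$ has finite Fisher information, then $1-\rho(h)\le\frac12|h|^2\|\nabla\sqrt q\|_2^2$, and (7) holds for $d\le2$. This covers Student proposals. For the uniform density on a ball or a cube, $1-\rho(h)$ has order $|h|$, and (7) holds only for $d=1$.

An unbounded density can behave differently. Choose a uniform direction and a standard normal step along it, so that $q(h)\propto|h|^{1-d}e^{-|h|^2/2}$. For $|h|\le1$, splitting the Hellinger integral at $|z|=2|h|$ gives

$$1-\rho(h)\le\int_{|z|\le3|h|}q+\frac{|h|^2}2\int_{|z|\ge|h|}|\nabla\sqrt q|^2\le c|h|.$$

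Since $\int_{|h|\le1}q(h)/|h|\,dh=\infty$, DR with this proposal terminates for every target in every dimension.

### 6.2 Example 2

Most of the experiments of Haario et al. (2006) use two stages with $\gamma_2=0.01$. Suppose that we continue with $\gamma_k=0.01^{k-1}$ under the standard rule. For $k\ge3$, the reverse path assigns the first rejected point to the proposal of stage $k-1$, and the last to that of stage 1. Each of these two points contributes a factor of at most $(2\sqrt{\gamma_{k-1}})^{d/2}$ to $\rho_k$. By Lemma 1, for every target and every $C$,

$$\mathbb P(3\le\tau<\infty)\le\frac{2^d}{10^d-1}.$$

At stationarity in dimension 10, all further stages together accept with probability at most about $10^{-7}$. Under the ordered rule, the same candidates lead to acceptance with probability one.

This does not conflict with the reported success of two stages. Corollary 10 is informative when $\gamma d$ is large compared with $\log m$. It says nothing for $\gamma=0.01$ and $d\le61$, the range of those experiments.

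### 6.3 Example 3

Let $Y_k=x+\zeta_0+\zeta_k$, with independent $\zeta_j\sim N(0,C/2)$. This is the construction of Tjelmeland (2004), and is related to the crumbs of Neal (2003). Each candidate still has law $N(x,C)$, but the joint proposal density is symmetric in $x,y_1,\dots,y_k$.

The proposal densities therefore cancel in the general DR formula. Induction gives the known expression

$$\pi(x)S(x;y_1,\dots,y_k)=\Big(\pi(x)-\max_{j\le k}\pi(y_j)\Big)_+ .$$

The maximum increases almost surely to the essential supremum of $\pi$, so DR terminates in every dimension. The triangles $(x,Y_j,Y_k)$ are now nearly equilateral in high dimension, and the current state cannot be recognized within them. Thus the failure in Theorem 6 (iii) comes from the independence of the candidates, since their marginal laws are the same here.

## 7 Conclusions

With a fixed Gaussian proposal and the standard rule, uninterrupted delayed rejection terminates exactly in dimensions one and two, and never has a finite expected number of stages. Geometric shrinkage fails because the reverse path meets the rejected points in the wrong order. Keeping their order restores termination without extra target evaluations. In high dimension, however, no exact rule in the sense of Definition 2 gains appreciably from a moderate number of independent Gaussian candidates of comparable scales.

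Our results concern the kernel with frozen covariance, and do not describe the start-up phase of adaptation. Two quantitative questions remain open. We have not shown that the exponent $1/2$ in Theorem 6 (i) is sharp, and we have not bounded the expected number of stages for the ordered rule with geometric scale factors.
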